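# Window-Free Rates for Nonparametric Quantile Regression with ReLU-Activated Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric quantile regression with recurrent neural networks (RNNs) trained on the overlapping length-$N$ windows of one stationary series of length $n$. For hierarchical interaction models of intrinsic smoothness $\gamma$, Yu et al. [2025] obtained the squared $L_2$ rate $n^{-2\gamma/(2\gamma+1)}$, up to logarithms, for fixed $N$ under exponential $\boldsymbol\beta$-mixing. Their effective sample size is at most of order $n/N$. We remove this loss for all $N\le n/2$. When the mixing coefficients decay like $a^{-r}$ with $r>1$, a constrained RNN estimator attains the rate $n^{-2\gamma/(2\gamma+1)}$ if $r>2\gamma$, and the rate $\{\log(eN)/n\}^{r/(r+1)}$ if $r<2\gamma$. Both rates are minimax up to constants independent of $n$ and $N$. The upper bounds extend to recurrent quantile functions that depend on every lag, under a stronger condition on the noise and for $r>2$. The main tool is a decoupling inequality for mixing sequences that replaces the blocking of windows.

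## 1 Introduction

Quantile regression (QR) [Koenker and Bassett, 1978] describes how covariates move each part of a response distribution. In time series the covariates form a window of past observations, and RNNs are attractive because their size need not grow with that window. One would like their statistical guarantees to share this property.

The closest work is Yu et al. [2025], who treat QR with ReLU RNNs over hierarchical interaction models [Kohler and Langer, 2021]. Up to logarithms, their Theorems 4 and 5 give the squared error $n^{-2\gamma/(2\gamma+1)}$ under exponential mixing, and $n^{-(1-1/r)2\gamma/(2\gamma+1)}$ under algebraic mixing of order $r>1$. The window length $N$ is fixed. Their networks have depth at least $2N$, and their oracle inequality divides the sample size by $N$, so it does not give consistency when $N\asymp n$.

The window is also fixed in the least squares theory for RNNs of Jiao et al. [2024], and in the feedforward QR theory of Brown [2024]. Kohler and Krzyżak [2023] obtain an exponent free of the memory length for independent covariates, with constants that depend on it. Ziemann and Tu [2022] and Deb and Mukherjee [2024] identify settings where dependence does not slow learning. For linear autoregressions, Yüksel et al. [2025] show that a long context need not reduce the effective sample size. We prove a nonparametric counterpart that also allows serially dependent noise.

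**Model.** Let $\{(\mathbf x_t,y_t)\}_{t\in\mathbb Z}$ be stationary with $\mathbf x_t\in[0,1]^d$, and observed for $t\in[n]$. Let $1\le N\le n/2$, and let $\boldsymbol X_t=(\mathbf x_{t-N+1},\dots,\mathbf x_t)$ have law $\Pi$. For $\tau\in(0,1)$,
$$y_t=f_0(\boldsymbol X_t)+\epsilon_t,\qquad \mathbb P(\epsilon_t\le0\mid\boldsymbol X_t)=\tau .$$
We impose no condition on $\Pi$.

**Example (A distant lag).** Let $y_t=g(\mathbf x_t,\mathbf x_{t-j})+\epsilon_t$, where $(\mathbf x_t,\epsilon_t)$ is mixing and $j<N$ is unknown. If $j\asymp n$, the observed series has mixing time of order $n$ and contains only a bounded number of disjoint windows. Our results still apply.

**Contributions.**

- RNNs of constant width and depth $O(\delta^{-1/\gamma}+\log N)$ approximate hierarchical functions uniformly to accuracy $\delta$ (Theorem 1).
- We prove oracle inequalities and rates with constants free of $N$ (Theorems 2 and 3). Every model covered by Theorems 4 and 5 of Yu et al. [2025] is included, with a strictly faster rate.
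- We prove matching lower bounds for all $r>1$ other than $r=2\gamma$ (Theorem 4). A long window costs nothing when $r>2\gamma$, and costs exactly the factor $\{\log(eN)\}^{r/(r+1)}$ when $r<2\gamma$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $m=n-N+1$ and $\sigma(z)=z_+=\max\{z,0\}$. For functions of a window, $\|\cdot\|_2$ is the $L_2(\Pi)$ norm and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^{d\times N}$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$ and on the fixed parameters in the assumptions. They never depend on $n$, $N$ or $f_0$. Put
$$\phi_n=n^{-2\gamma/(2\gamma+1)},\qquad \lambda=\log(eN).$$

## 2 Methodologies

### 2.1 RNNs with a memory budget

We use the architecture of Yu et al. [2025]. On input $\boldsymbol X=(\mathbf x^{(1)},\dots,\mathbf x^{(N)})$, an RNN of width $W$ and depth $L$ computes
$$\mathbf v_0^{(i)}=P\mathbf x^{(i)},\qquad \mathbf v_k^{(i)}=\sigma\big(A_k\mathbf v_k^{(i-1)}+B_k\mathbf v_{k-1}^{(i)}+\mathbf c_k\big)\in\mathbb R^W,\qquad \mathbf v_k^{(0)}=\mathbf 0,$$
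for $k\in[L]$ and $i\in[N]$. Its prediction is the scalar $Q\mathbf v_L^{(N)}$. The class $\mathcal{RNN}(W,L,K)$ consists of the prediction functions of such networks with outputs bounded by $K$. Enlarging $K\ge1$ if necessary, we take it to be a power of two.

Let $\mathcal Q(W,L)\subset\mathcal{RNN}(W,L,K)$ be the subclass whose weights lie in $\mathbb A=\{0,\pm\frac12,\pm1,\pm2\}$, except for at most $W$ weights that are multiples of $2^{-L}$ in $[-1,1]$. There are $d_\theta=(2W^2+W)L+W(d+1)$ weights. Hence, for fixed $W$,
$$\log|\mathcal Q(W,L)|\le d_\theta\log7+W\log(1+d_\theta2^{L+2})\lesssim L.\tag{2.1}$$

We measure memory in two ways. A function *uses at most $\Lambda$ lags* if it depends on at most $\Lambda$ of the vectors $\mathbf x^{(i)}$, wherever they lie in the window. Its *total memory* is
$$\operatorname{Mem}(f)=\inf\Big\{\sum_{i=1}^Nb_i:\ b_i\ge0,\ |f(\boldsymbol X)-f(\boldsymbol X')|\le\sum_{i=1}^Nb_i\|\mathbf x^{(i)}-\mathbf x'^{(i)}\|_\infty\ \text{for all }\boldsymbol X,\boldsymbol X'\Big\}.$$
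A bound on $\operatorname{Mem}$ plays the role of the operator norm constraint of Yüksel et al. [2025]. It does not require $b_i$ to decay with the lag.

### 2.2 Nonparametric quantile regression

The following condition refers to a $\sigma$-field $\mathcal G_t\supseteq\sigma(\boldsymbol X_t)$ specified later. With $\mathcal G_t=\sigma(\boldsymbol X_t)$ it is Assumption 1 of Yu et al. [2025].

**Assumption 1.** Almost surely $\mathbb P(\epsilon_t\le0\mid\mathcal G_t)=\tau$. The conditional density of $\epsilon_t$ given $\mathcal G_t$ is $l_0$-Lipschitz, bounded by $\bar p$, and at least $\underline p>0$ at zero.

With $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$ and a finite class $\mathcal F$, the estimator is any measurable choice of
$$\widehat f\in\arg\min_{f\in\mathcal F}\frac1m\sum_{t=N}^n\rho_\tau\big(y_t-f(\boldsymbol X_t)\big).\tag{2.2}$$

## 3 Statistical Theory

### 3.1 Approximation error bounds

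**Definition 1 (Hölder class).** Write $\beta=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$. A function $g:\mathbb R^q\to\mathbb R$ belongs to $\mathcal C_q^\beta(K)$ if the supremum norms of its derivatives of order at most $k$, together with the $s$-Hölder constants of those of order $k$, sum to at most $K$.

**Definition 2 (Hierarchical interaction model).** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. A *component* is a function $g\in\mathcal C_q^\beta(K)$ with $(\beta,q)\in\mathcal P$. The class $\mathcal H^1_D$ consists of components applied to $q$ of the $D$ coordinates. The class $\mathcal H^l_D$ consists of the functions $g(h_1,\dots,h_q)$ with $g$ a component and $h_j\in\mathcal H_D^{l-1}$. We put $\gamma=\min_{\mathcal P}\beta/q$ and $\bar q=\max_{\mathcal P}q$.

The next class allows dependence on the whole window.

**Definition 3 (Recurrent hierarchical model).** A *stream of level 0* is a coordinate sequence $(x_k^{(i)})_{i\in[N]}$. If $u_1,\dots,u_q$ are streams of level at most $p-1$, $g$ is a component and $\alpha\in[0,1]$, then
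$$z^{(0)}=0,\qquad z^{(i)}=(1-\alpha)z^{(i-1)}+\alpha\,g\big(u_1^{(i)},\dots,u_q^{(i)}\big)\tag{3.1}$$
is a stream of level at most $p$. The class $\mathcal M^{l,p}$ consists of the functions $h(u_1^{(j_1)},\dots,u_s^{(j_s)})$, where $s\le\bar q^{\,l}$, $h\in\mathcal H^l_s$, the $u_k$ are streams of level at most $p$, and $j_k\in[N]$.

The positions $j_k$ and the memory times $1/\alpha$ are arbitrary. A member of $\mathcal H^l_{dN}$ depends on at most $\bar q^{\,l}$ coordinates, so $\mathcal H^l_{dN}\subseteq\mathcal M^{l,0}$.

Components are $K$-Lipschitz for the $\ell_1$ norm, and the averaging weights in (3.1) sum to at most one. Therefore $\operatorname{Mem}(f)\le(K\bar q)^{l+p}$ on $\mathcal M^{l,p}$. From now on we fix a constant $\Lambda\ge(K\bar q)^{l+p}$.

**Theorem 1.** There is a constant $c_1$ with the following property. For every $f_0\in\mathcal M^{l,p}$, $\delta\in(0,K]$, $W\ge c_1$ and $L\ge c_1(\delta^{-1/\gamma}+\lambda)$, some $f\in\mathcal Q(W,L)$ satisfies $\|f-f_0\|_\infty\le\delta$. If $p=0$, then $f$ can be chosen to use at most $\Lambda$ lags.

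### 3.2 Error bounds for QR estimators

For a stationary sequence $\{w_t\}$ in a Polish space, let $\boldsymbol\beta(a)$ be the expected total variation distance between the law of $(w_i)_{i\ge a}$ given $(w_i)_{i\le0}$ and its unconditional law. We consider two settings.

**Assumption 2 (Sparse memory).** Assumption 1 holds with $\mathcal G_t=\sigma(\boldsymbol X_t)$, and $f_0\in\mathcal H^l_{dN}$. The coefficients $\boldsymbol\beta$ are those of either $w_t=(\mathbf x_t,y_t)$ or $w_t=(\mathbf x_t,\epsilon_t)$.

The first choice of $w_t$ is the setting of Yu et al. [2025]. The second covers the example in Section 1.

**Assumption 3 (Dense memory).** Assumption 1 holds with $\mathcal G_t=\sigma(\mathbf x_i,i\le t;\ \epsilon_i,i<t)$, and $f_0\in\mathcal M^{l,p}$. Moreover $\mathbf x_t=G(w_t,w_{t-1},\dots)$, where $\{w_t\}$ is stationary with coefficients $\boldsymbol\beta$, and $G$ is measurable with
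$$\|G(z)-G(z')\|_\infty\le\sum_{j\ge0}e_j\mathbb 1(z_j\ne z_j'),\qquad e_j\ge0,\quad\sum_{j\ge0}e_j\le\Lambda_G .$$

This covers mixing covariates, by taking $w_t=\mathbf x_t$. It also covers contractive heteroscedastic autoregressions of any order $N$. To see this, let $x_t=y_{t-1}$ and $y_t=f_0(\boldsymbol X_t)+\varsigma(\boldsymbol X_t)\xi_t$. Here the $\xi_t\in[-1,1]$ are i.i.d., with $\tau$-quantile zero and a Lipschitz density that is positive at zero. Suppose that $\varsigma$ is bounded below by a positive constant, $0\le f_0\pm\varsigma\le1$, and $\operatorname{Mem}(f_0)+\operatorname{Mem}(\varsigma)\le\varrho<1$. Solutions driven by $\xi$ and $\xi'$ then satisfy
$$|y_t-y_t'|\le\sum_kb_k|y_{t-k}-y'_{t-k}|+\mathbb 1(\xi_t\neq\xi_t'),\qquad \sum_kb_k\le\varrho.$$
Iterating gives the required representation with $w_t=\xi_{t-1}$ and $\Lambda_G=1/(1-\varrho)$.

Put $\delta_k=2K2^{-k}$ and
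$$\Gamma_0(\ell)=\sum_{j\ge0}\sqrt{2^j\boldsymbol\beta(2^j\ell)},\qquad\Gamma_1(\ell)=\sum_{j\ge1}\sqrt{\boldsymbol\beta(j\ell)} .$$

**Theorem 2.** Let $\mathcal F$ be a finite class of measurable functions bounded by $K$, and let $H_1\le\dots\le H_J$. Suppose that $|\mathcal F|\le e^{H_J}$. Suppose also that, for each $k<J$, $\mathcal F$ contains a $\delta_k$-net of itself in $\|\cdot\|_\infty$ with at most $e^{H_k}$ elements. Then
$$\mathbb E\|\widehat f-f_0\|_2^2\lesssim\min_{f\in\mathcal F}\|f-f_0\|_2^2+\delta_J^2+\sum_{k=1}^J\inf_{\ell\in\mathbb N}\Big\{\frac{\ell H_k}n+\delta_k^2\,\Gamma(\ell)^2\Big\}\tag{3.2}$$
in each of the following cases.

(i) Assumption 2 holds, every $f\in\mathcal F$ uses at most $\Lambda$ lags, and $\Gamma=\Gamma_0$.

(ii) Assumption 3 holds, every $f\in\mathcal F$ is uniformly within $\delta_J$ of a function of total memory at most $\Lambda$, and $\Gamma=\Gamma_1$.

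**Remark 1.** The proof never separates windows. It reveals the underlying sequence one short interval at a time, and charges each interval for the information it carries about $\widehat f$. Several ingredients have precedents.

- Bounding selection bias by information is due to Russo and Zou [2016] and Xu and Raginsky [2017].
- The sequential use of relative entropy follows Marton [1996] and Samson [2000], whose inequalities require uniform forms of mixing.
- The dyadic grouping behind $\Gamma_0$ is in the spirit of Maxwell and Woodroofe [2000].
- Block lengths that vary along a chain appear in Doukhan et al. [1995] and Deb and Mukherjee [2024].

We now specify the networks. Let
$$J=\Big\lceil\frac{\gamma\log_2n}{2\gamma+1}\Big\rceil,\qquad W=\lceil c_1\rceil,\qquad L_k=\big\lceil c_1\{(\delta_k/4)^{-1/\gamma}+\lambda\}\big\rceil .$$
Call $f\in\mathcal Q(W,L_J)$ *compressible* if, for each $1\le k<J$, it is uniformly within $\delta_k/2$ of a member of $\mathcal Q(W,L_k)$. Define two classes:

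- $\mathcal F_{\rm sp}$ consists of the compressible networks that use at most $\Lambda$ lags.
- $\mathcal F_{\rm de}$ consists of the compressible networks that are uniformly within $\delta_J$ of a function of total memory at most $\Lambda$.

These networks have $O(n^{1/(2\gamma+1)})$ weights for every $N\le n/2$. Neither class depends on the active lags, the memory times or the mixing rate.

**Theorem 3.** Let $1\le N\le n/2$ and $\boldsymbol\beta(a)\le\beta_0a^{-r}$ for all $a\in\mathbb N$. Suppose that either

(i) Assumption 2 holds, $r>1$ and $\mathcal F=\mathcal F_{\rm sp}$; or

(ii) Assumption 3 holds, $r>2$ and $\mathcal F=\mathcal F_{\rm de}$.

Then, with a constant independent of $n$ and $N$,
$$\mathbb E\|\widehat f-f_0\|_2^2\lesssim\begin{cases}n^{-2\gamma/(2\gamma+1)},&r>2\gamma,\\ n^{-2\gamma/(2\gamma+1)}\log n,&r=2\gamma,\\ \{\log(eN)/n\}^{r/(r+1)},&r<2\gamma.\end{cases}$$
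In particular, the first bound holds in both settings under exponential mixing.

Even for fixed $N$, part (i) removes the logarithms in the exponential mixing rates of Yu et al. [2025]. Under algebraic mixing, it raises their exponent from $(1-\frac1r)\frac{2\gamma}{2\gamma+1}$ to $\min\{\frac{2\gamma}{2\gamma+1},\frac r{r+1}\}$. Our estimator minimizes the same loss over the same type of network, but under additional constraints. We do not claim these rates for their unconstrained estimator.

### 3.3 Lower bounds

**Theorem 4.** Let $r>1$, $\beta_0>0$ and $2\le\bar q\le dN$. Suppose the constants in Assumption 1 admit the unit-variance normal law with $\tau$-quantile zero. For all sufficiently large $n$, uniformly in $N\le n/2$,
$$\inf_{\widetilde f}\ \sup\ \mathbb E\|\widetilde f-f_0\|_2^2\gtrsim n^{-2\gamma/(2\gamma+1)}+\{\log(eN)/n\}^{r/(r+1)}.$$
The infimum is over all estimators. The supremum is over all laws that satisfy Assumption 2 with $\boldsymbol\beta(a)\le\beta_0a^{-r}$. The first term is also a lower bound under Assumption 3 with $\Lambda_G\ge1$.

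The next statement explains the memory budget. Without one, a network can fit the sample exactly as well as $f_0$ and still lose the factor $N$.

**Proposition 1.** Let the $x_t$ be i.i.d. uniform on $[0,1]$, let $f_0=0$, and let $D$ be an integer with $8\le D\le n/(3N)$. With probability at least $1-4/D$, some $f\in\mathcal{RNN}(2D+1,2,K)$ with $O(D)$ nonzero weights vanishes on every sample window and satisfies
$$\|f-f_0\|_2^2\ge \frac{K^2DN}{12(n+1)}.$$

## 4 Conclusion

For hierarchical quantile functions, we have determined the minimax rate jointly in the sample size and the window length, for every mixing order $r>1$ except $r=2\gamma$. At that value our bounds differ by at most a factor $\log n$.

For dense memory, the upper bound requires $r>2$, and we have shown it to be optimal only when also $r>2\gamma$. All upper bounds are in expectation and use knowledge of $\gamma$. They concern an exact constrained minimizer, whose computation we do not address.

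## Appendix

Appendix A proves the results of Section 3. It uses two lemmas, which are proved in Appendix B.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

We describe networks as programs acting on registers. Each register holds a real sequence indexed by $i\in[N]$. There are two kinds of instruction.

- A *static* instruction overwrites one register, at all times $i$, by $F$ or $\sigma(F)$. Here $F$ is an affine form in the current register values with coefficients in $\mathbb A$.
- A *recurrent* instruction replaces a register $u$ by $z$, where $z^{(0)}=0$ and $z^{(i)}=az^{(i-1)}+bu^{(i)}$.

Store each register in two units, as its positive and negative parts. Each instruction is then one RNN layer, in which the other registers are copied. A recurrent instruction uses eight weights from $\{\pm a,\pm b\}$. Maxima, minima and absolute values take $O(1)$ static instructions. An integer $j\ge1$ takes $O(\log(ej))$ of them, by binary expansion.

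**Lemma 1.** Let $g\in\mathcal C_q^\beta(K)$ and $\delta\in(0,1]$. There is a program with $O(1)$ registers and $O(\delta^{-q/\beta})$ static instructions whose output lies in $[-K,K]$ and is within $\delta$ of $g$ on $[-K,K]^q$.

*Proof of Theorem 1.* The function $f_0$ involves a bounded number of components and recursions (3.1), and all intermediate values lie in $[-K,K]$. Replace each component by its program from Lemma 1, with accuracy $\delta'\le1$. Replace each $\alpha$ by a nearest multiple $\alpha'\in[0,1]$ of $2^{-L}$.

Suppose the sequence averaged in (3.1) is computed with error at most $e$. The error $E_i$ in $z^{(i)}$ satisfies
$$E_i\le(1-\alpha')E_{i-1}+\alpha'e+2K2^{-L},$$
so $E_i\le e+2KN2^{-L}$. Components are Lipschitz, so the total error from these replacements is $O(\delta'+N2^{-L})$.

It remains to make $u^{(j)}$ available at time $N$, for a register with $|u|\le K$. A recurrent instruction with $a=b=1$, applied to the constant 1, produces the clock $i$. With $O(\lambda)$ static instructions we then obtain
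$$\chi^{(i)}=K\sigma(1-|i-j|)=K\mathbb 1(i=j).$$
The cumulative sum of $\max\{-\chi^{(i)},\min\{u^{(i)},\chi^{(i)}\}\}$ equals $u^{(j)}$ exactly at time $N$. We apply the program for $h$ to these registers and clip the result to $[-K,K]$.

Take $\delta'$ to be a small constant multiple of $\delta$. The program has $O(1)$ registers, $O(1)$ weights outside $\mathbb A$, and $O(\delta^{-1/\gamma}+\lambda)$ instructions. For $c_1$ large, its error is at most $\delta$, and it can be padded to width $W$ and depth $L$. If $p=0$, its prediction depends only on the positions $j_1,\dots,j_s$. □

### A.2 Proof of Theorem 2

**Lemma 2 (Decoupling).** Let $w=(w_1,\dots,w_T)$ be consecutive terms of a stationary sequence with coefficients $\boldsymbol\beta$. Fix $\mu_i\in[0,1]$ with $\sum_i\mu_i\le n$. Let $\mathcal V$ be a set with $\log|\mathcal V|\le H$. Suppose each $v\in\mathcal V$ is a finite family $(v_t)$ of measurable $[0,1]$-valued functions of $w$ such that
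$$|v_t(w)-v_t(w')|\le\sum_ic_{t,i}\mathbb 1(w_i\ne w_i'),\qquad\sum_ic_{t,i}\le M,\qquad\sum_tc_{t,i}\le M\mu_i ,$$
where the $c_{t,i}\ge0$ may depend on $v$. Put $S(v)=\sum_tv_t(w)^2$ and $\bar S(v)=\mathbb ES(v)$.

Then, for every random element $\widehat v$ of $\mathcal V$, every $\ell\in\mathbb N$ and every $\eta\in(0,1]$,
$$\big|\mathbb ES(\widehat v)-\mathbb E\bar S(\widehat v)\big|\le\eta\,\mathbb E\bar S(\widehat v)+C\big\{M^2\ell H/\eta+\eta n\,\Gamma_1(\ell)^2\big\},$$
where $C$ is universal. If all $c_{t,i}\in\{0,1\}$ and $M\ge1$, the inequality also holds with $(M^4,\Gamma_0)$ in place of $(M^2,\Gamma_1)$.

*Proof of Theorem 2.* For a stationary functional $u=(u_t)$, write $\mathsf P_mu=m^{-1}\sum_{t=N}^nu_t$. Write $\mathsf Pu$ for the mean of $u_t$, computed with the functional held fixed. Let $h=\widehat f-f_0$ and
$$\mathcal L_{f,t}=\rho_\tau(y_t-f(\boldsymbol X_t))-\rho_\tau(\epsilon_t).$$

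Let $F$ be the distribution function of $\epsilon_t$ given $\mathcal G_t$. For $|a|\le2K$,
$$c_0a^2\le\mathbb E[\rho_\tau(\epsilon_t-a)-\rho_\tau(\epsilon_t)\mid\mathcal G_t]=\int_0^a\{F(z)-F(0)\}\,dz\le\frac{\bar p}2a^2.\tag{A.1}$$
Here $c_0=\underline pz_0/(8K)$ with $z_0=\min\{2K,\underline p/(2l_0)\}$, since the density is at least $\underline p/2$ on $[-z_0,z_0]$. By (2.2),
$$\mathbb E\,\mathsf P_m\mathcal L_{\widehat f}\le\min_{f\in\mathcal F}\mathsf P\mathcal L_f\le\frac{\bar p}2\min_{f\in\mathcal F}\|f-f_0\|_2^2.\tag{A.2}$$

Let $\widehat f_k$ be a point of the $k$-th net nearest to $\widehat f$, and let $\widehat f_J=\widehat f$. We will use the pointwise bound
$$\sum_{k\ge1}\delta_k^2\,\mathbb 1(|h|>\delta_k)\le\tfrac43h^2.\tag{A.3}$$

**Case (i).** Put $h_0=0$ and $h_J=h$. For $1\le k<J$, put
$$h_k=\operatorname{sgn}(\widehat f_k-f_0)\,\big(|\widehat f_k-f_0|-2\delta_k\big)_+ .$$
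Then $|h_k-h|\le3\delta_k$ for all $k$. For $k<J$, the function $h_k$ vanishes where $|h|\le\delta_k$. Define
$$u_{k,t}=\frac{\rho_\tau(\epsilon_t-h_k(\boldsymbol X_t))-\rho_\tau(\epsilon_t-h_{k-1}(\boldsymbol X_t))}{9\delta_k}\in[-1,1].$$
We have $\mathcal L_{\widehat f}=\sum_{k=1}^J9\delta_ku_k$. For $k<J$ we also have $|u_k|\le\mathbb 1(|h|>\delta_k)$, so (A.3) gives
$$\sum_{k=1}^J\delta_k^2\,\mathsf P|u_k|\le\tfrac43\|h\|_2^2+\delta_J^2 .$$

The functional $u_k$ ranges over a deterministic set of size at most $e^{2H_k}$. For either choice of $w_t$ in Assumption 2, $u_{k,t}$ is a function of $(w_{t-j})_{j\in\mathcal S}$. Here $\mathcal S\subseteq\{0,\dots,N-1\}$ consists of 0 and the lags of $f_0$, $\widehat f_k$ and, if $k>1$, $\widehat f_{k-1}$.

Apply the second part of Lemma 2 to $v_t=\sqrt{(\pm u_{k,t})_+}$, with
$$T=n,\quad\mu_i=1,\quad c_{t,i}=\mathbb 1(t-i\in\mathcal S),\quad M=3\Lambda+1,\quad\eta=\theta\delta_k,$$
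where $\theta=\min\{1/K,c_0/24\}$. Multiply by $9\delta_k/m$, sum over $k$, and use $m\ge n/2$. For any $\ell_1,\dots,\ell_J$ we obtain
$$\mathbb E(\mathsf P-\mathsf P_m)\mathcal L_{\widehat f}\le\frac{c_0}2\mathbb E\|h\|_2^2+C\delta_J^2+C\sum_{k=1}^J\Big\{\frac{\ell_kH_k}n+\delta_k^2\Gamma_0(\ell_k)^2\Big\}.$$
By (A.1), $c_0\|h\|_2^2\le\mathsf P\mathcal L_{\widehat f}$. Together with (A.2), this proves (3.2).

**Case (ii).** We first bound the in-sample error. Fix $f$ and write $a_t=(f-f_0)(\boldsymbol X_t)$. Since $|\mathcal L_{f,t}|\le|a_t|$, Hoeffding's lemma and (A.1) give
$$\mathbb E\big[\exp(c_0^2a_t^2/2-c_0\mathcal L_{f,t})\mid\mathcal G_t\big]\le1 .$$
The variable $\mathcal L_{f,t}$ is $\mathcal G_{t+1}$-measurable, so the product of these exponentials over $t$ has mean at most one. Summing over $f\in\mathcal F$ and applying Jensen's inequality and (A.2), we get
$$\mathbb E\,\mathsf P_mh^2\lesssim\min_{f\in\mathcal F}\|f-f_0\|_2^2+H_J/n.\tag{A.4}$$

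To pass to the population error, attach to each member of $\mathcal F$ a function within $\delta_J$ of it whose total memory is at most $\Lambda$. Let $\widetilde f_k$ be the function attached to $\widehat f_k$, so that $\|\widetilde f_k-\widehat f\|_\infty\le2\delta_k$. Put
$$v_k=\min\big\{1,\big(|\widetilde f_k-f_0|/\delta_k-3\big)_+\big\}.$$
Then $\mathbb 1(|h|\ge6\delta_k)\le v_k\le\mathbb 1(|h|>\delta_k)$. If $|h|\ge6\delta_J$, the smallest $k$ with $|h|\ge6\delta_k$ satisfies $|h|<12\delta_k$. With (A.3), this gives
$$h^2/144-\delta_J^2\le\sum_{k=1}^J\delta_k^2v_k^2\le\tfrac43h^2.\tag{A.5}$$

The function $v_k$ ranges over at most $e^{H_k}$ possibilities, and $\operatorname{Mem}(v_k)\le2\Lambda/\delta_k$. Let $b_j$ be its Lipschitz weight at lag $j$. For $N\le t\le n$, the variable $v_k(\boldsymbol X_t)$ has bounded differences
$$c_{t,i}=\sum_{s=t-N+1}^tb_{t-s}e_{s-i},$$
where $e_j=0$ for $j<0$. These satisfy the conditions of Lemma 2 with
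$$M=2\Lambda\Lambda_G/\delta_k,\qquad \mu_i=\Lambda_G^{-1}\sum_{s=1}^ne_{s-i}.$$

To deal with the infinite past, freeze $w_i$ for $i\le-T_0$ in the arguments of $v_k$, apply the lemma, and let $T_0\to\infty$. The freezing error tends to zero uniformly, and the bound does not depend on $T_0$. With $\eta=1/2$ we obtain
$$\delta_k^2\,\mathbb E\,\mathsf Pv_k^2\le2\delta_k^2\,\mathbb E\,\mathsf P_mv_k^2+C\{\ell_kH_k/n+\delta_k^2\Gamma_1(\ell_k)^2\}.$$
Summing over $k$ and using (A.5) and (A.4) proves (3.2). □

### A.3 Proof of Theorem 3

By Theorem 1, for each $k\in[J]$ there is $f_k^*\in\mathcal Q(W,L_k)$ with $\|f_k^*-f_0\|_\infty\le\delta_k/4$. Hence $f_J^*$ is compressible. In case (i) it uses at most $\Lambda$ lags. In case (ii) it is within $\delta_J$ of $f_0$, whose total memory is at most $\Lambda$. So $f_J^*\in\mathcal F$, and the first two terms of (3.2) are $O(\delta_J^2)=O(\phi_n)$.

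For each member of $\mathcal Q(W,L_k)$, choose a member of $\mathcal F$ within $\delta_k/2$ of it, if there is one. The chosen functions form a $\delta_k$-net of $\mathcal F$. By (2.1), we may take $H_k=C(2^{k/\gamma}+\lambda)$.

In both cases $\Gamma(\ell)^2\lesssim\ell^{-r}$. The choice $\ell=\lceil(n\delta_k^2/H_k)^{1/(r+1)}\rceil$ bounds the $k$-th summand of (3.2) by a constant times
$$H_k/n+\delta_k^{2/(r+1)}(H_k/n)^{r/(r+1)}.$$
Since $J\lambda\lesssim\log^2n$, we have $\sum_kH_k/n\lesssim\phi_n$. Therefore
$$\mathbb E\|\widehat f-f_0\|_2^2\lesssim\phi_n+(\lambda/n)^{r/(r+1)}+n^{-r/(r+1)}\sum_{k=1}^J2^{k(r/\gamma-2)/(r+1)} .$$

- If $r>2\gamma$, the sum is dominated by $k=J$, and the last term is $O(\phi_n)$. So is the middle term, because $r/(r+1)>2\gamma/(2\gamma+1)$ and $\lambda\lesssim\log n$.
- If $r=2\gamma$, the sum equals $J$ and $n^{-r/(r+1)}=\phi_n$.
- If $r<2\gamma$, the sum is bounded and the middle term dominates.

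Exponential mixing implies the algebraic bound for every $r$. □

### A.4 Proof of Theorem 4

We use Theorem 2.5 of Tsybakov [2009] in the following form. Let $R\ge2$. Suppose $R+1$ hypotheses have pairwise distances at least $2s$, and their laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{10}\log R$. Then the minimax squared risk is at least a universal constant times $s^2$.

We also use an embedding. For a small $c>0$, some component equals $cz_1$ on $[-K,K]^q$. Composing with it $l-1$ times shows that $ag\in\mathcal H^l_{dN}$ for all $g\in\mathcal H^1_{dN}$ and $|a|\le c^{l-1}$. Below, $z_\tau$ is the standard normal $\tau$-quantile and $a>0$ is a sufficiently small constant.

**The first term.** Take i.i.d. uniform covariates and independent $\mathcal N(-z_\tau,1)$ noise. Choose $(\beta,q)\in\mathcal P$ with $\beta/q=\gamma$, and $D\asymp n^{1/(2\gamma+1)}$. The standard construction with $D$ disjoint bumps and the Varshamov–Gilbert bound gives components $g_0=0,g_1,\dots,g_R$. They satisfy $R\ge2^{D/8}$ and have pairwise squared distances of order $D^{-2\gamma}$.

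Let $f_0$ be $ag_j$, applied to $q$ fixed coordinates of the window. The divergences are $O(a^2nD^{-2\gamma})\le\frac1{10}\log R$, which gives the bound $\phi_n$. These laws satisfy both Assumptions 2 and 3 with $\boldsymbol\beta\equiv0$.

**The second term.** We construct a process in which the active lag matters only during rare episodes, and each episode carries a bounded amount of information about it. Only the first coordinate $x_t$ of the covariate is used, and the others are zero.

*Step 1: the process.* Put
$$\ell=\lceil(n/\lambda)^{1/(r+1)}\rceil,\qquad\nu=c_2\ell^{-r-1},\qquad c_2=\min\{1/4,\ \beta_04^{-r}/8\}.$$
For $i\in\mathbb Z$, take mutually independent variables: marks $M_i\sim\mathrm{Bernoulli}(\nu)$, angles $\omega_i,\varphi_i$ uniform on $[0,2\pi]$, $\xi_i\sim\mathcal N(0,I_2)$ and $Z_i\sim\mathcal N(0,1)$.

An *episode* occupies $[i,i+2\ell)$ whenever $M_i=1$ and $M_{i-1}=\dots=M_{i-2\ell+1}=0$. Episodes are disjoint. Within the episode starting at $i$, put $\theta_t=\omega_i(t-i)+\varphi_i$. Define

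| position of $t$ | $x_t$ | $\epsilon_t+z_\tau$ |
|---|---|---|
| outside all episodes | $0$ | $Z_t$ |
| first half of an episode | $\frac14+\frac18\cos\theta_t$ | $Z_t$ |
| second half of an episode | $\frac34+\frac18\cos\theta_t$ | $\langle\xi_i,(\cos\theta_t,\sin\theta_t)\rangle$ |

This process is stationary. Given all marks and angles, $\epsilon_t\sim\mathcal N(-z_\tau,1)$. So Assumption 1 holds with $\mathcal G_t=\sigma(\boldsymbol X_t)$.

*Step 2: mixing.* The pair $(x_t,\epsilon_t)$ depends only on variables indexed by $(t-4\ell,t]$, so $\boldsymbol\beta(k)=0$ for $k\ge4\ell$.

Now recompute the process at positive times with all marks at times $i\le0$ set to zero. The result is independent of the past. It differs from the original with probability at most $4\ell\nu$. Thus, for $k\le4\ell$,
$$\boldsymbol\beta(k)\le8\ell\nu\le\beta_0(4\ell)^{-r}\le\beta_0k^{-r}.$$

*Step 3: the hypotheses.* Fix smooth compactly supported functions $\chi_1$ and $\chi_2$ with the following values:

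- $\chi_1=0$ on $[0,\frac38]$ and $\chi_1=1$ on $[\frac58,\frac78]$;
- $\chi_2(x)=8x-2$ on $[\frac18,\frac38]$ and $\chi_2(x)=8x-6$ on $[\frac58,\frac78]$.

For $0\le j<\min\{N,\ell\}$, let $f^{[j]}(\boldsymbol X_t)=a\chi_1(x_t)\chi_2(x_{t-j})$. Since $2\le\bar q\le dN$, the functions $\pm f^{[j]}$ lie in $\mathcal H^l_{dN}$. Our hypotheses are $0$ and these $R=2\min\{N,\ell\}$ functions.

The value $f^{[j]}(\boldsymbol X_t)$ equals $a\cos(\theta_t-j\omega_i)$ in the second half of an episode, and zero elsewhere. A given time lies in a second half with probability
$$p_*=\ell\nu(1-\nu)^{2\ell-1}\ge c_2\ell^{-r}/2.$$
Integrating over $\varphi_i$ and then $\omega_i$ gives
$$\langle f^{[j]},f^{[j']}\rangle_{L_2(\Pi)}=\tfrac12a^2p_*\,\mathbb 1(j=j').$$
So the pairwise squared distances are at least $a^2p_*/2\gtrsim(\lambda/n)^{r/(r+1)}$.

*Step 4: the divergences.* The data under $\pm f^{[j]}$ arise from the data under $0$ by shifting $\xi_i$ by $\pm a(\cos j\omega_i,\sin j\omega_i)$, for each episode that meets $[n]$. Given the marks and angles, each shift contributes $a^2/2$ to the divergence. By data processing,
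$$\mathrm{KL}\le(n+2\ell)\nu a^2/2\le a^2\lambda.$$
For large $n$ we have $\log\ell\gtrsim\log n\gtrsim\lambda$, and always $\log(2N)\gtrsim\lambda$. Hence $\log R\gtrsim\lambda$, and $\mathrm{KL}\le\frac1{10}\log R$ for small $a$. □

### A.5 Proof of Proposition 1

The two recurrent units $a^{(i)}=\sigma(a^{(i-1)}+b^{(i-1)}-x^{(i)})$ and $b^{(i)}=\sigma(x^{(i)})$ satisfy $a^{(N)}+b^{(N)}=\max_ix^{(i)}$.

Let $U_1>\dots>U_D$ be the largest sample covariates, and put $U_0=1$. Let $\psi$ be a tent of height $K$ on each interval $[U_k,U_{k-1}]$, and zero elsewhere. A second layer with $2D+1$ units computes $f=\psi(\max_ix^{(i)})$. This function vanishes on every sample window.

The maximum of a fresh window has density $Nx^{N-1}$, so
$$\|f\|_2^2\ge NU_D^{N-1}K^2(1-U_D)/3.$$
The variable $1-U_D$ has mean $D/(n+1)$ and variance at most $D/(n+1)^2$. By Chebyshev's inequality, it lies between $\frac12$ and $\frac32$ times its mean with probability at least $1-4/D$. On that event $U_D^{N-1}\ge1-N(1-U_D)\ge\frac12$, and the claim follows. □

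## B Proofs of Lemmas

### B.1 Proof of Lemma 1

We combine the multiplication network of Yarotsky [2017] with B-spline expansions, as in Suzuki [2019]. A precision that depends on the level avoids a logarithmic factor. Very deep narrow networks were used to remove logarithms by Ou and Bölcskei [2024].

**Arithmetic.** For $z\in[0,1]$, put $a_0=z$ and $a_{k+1}=\frac12\min\{a_k,4^{-k}-a_k\}$. By Yarotsky's identity, $z-\sum_{k=1}^sa_k$ is within $4^{-s}$ of $z^2$. If $4^{-k}$ is kept in a register, each step takes $O(1)$ instructions.

Products of bounded numbers follow by polarization and scaling by powers of two. Multiplication by a bounded real constant follows from Horner's rule on its binary digits. So a polynomial of bounded degree and coefficients, in a bounded number of bounded registers, can be computed to accuracy $\varepsilon\le\frac12$ with $O(1)$ registers and $O(\log(1/\varepsilon))$ instructions.

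**One spline.** Let $\Phi$ be the tensor-product cardinal B-spline of degree $m_0=\lceil\beta\rceil+1$. It takes values in $[0,1]$ and is supported on $[0,m_0+1]^q$. It is a fixed polynomial in the variables $\sigma(u_i-e)$, $e=0,\dots,m_0+1$.

Given $|a|\le1$, first clip $u$ to a point $\bar u$ of this cube, so that $\Phi(\bar u)=\Phi(u)$. Compute $|a|\Phi(\bar u)$ to accuracy $\varepsilon$. Clip the result to the interval $[0,\sigma(1-\|u-\bar u\|_1)]$, which contains the true value, and attach the sign of $a$. The output is within $\varepsilon$ of $a\Phi(u)$ everywhere, and vanishes outside $[-1,m_0+2]^q$.

**The expansion.** Rescale $[-K,K]^q$ to $[0,1]^q$. The spline quasi-interpolants $Q_jg$ of mesh $2^{-j}$ satisfy $\|g-Q_jg\|_\infty\lesssim2^{-j\beta}$. The spline spaces are nested, and the B-spline coefficients of a spline are bounded by a constant times its supremum norm [DeVore and Popov, 1988]. Telescoping gives
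$$g(z)=\sum_{j\ge0}2^{b_j}\sum_{\mathbf k\in\{-m_0,\dots,2^j-1\}^q}a_{j,\mathbf k}\,\Phi(2^jz-\mathbf k),$$
where $|a_{j,\mathbf k}|\le1$ and the $b_j$ are integers with $2^{b_j}\asymp2^{-j\beta}$.

Keep the levels $j\le j_0$, and compute each term of level $j$ to accuracy $\varepsilon_j=2^{-1-(j_0-j)(\beta+1)}$. At any point, only $O(1)$ exact or computed terms of each level are nonzero. The total error is therefore
$$O\Big(2^{-j_0\beta}+\sum_{j\le j_0}2^{-j\beta}\varepsilon_j\Big)=O(2^{-j_0\beta}).$$

Visit the indices $\mathbf k$ along a path of nearest neighbours. Updating $2^jz-\mathbf k$ then costs $O(1)$ instructions per term, and the scratch registers are reused. Initializing a level and multiplying its sum by $2^{b_j}$ cost $O(j+1)$ instructions. The total length is
$$O\Big(\sum_{j\le j_0}\big\{2^{jq}(j_0-j+1)+j+1\big\}\Big)=O(2^{j_0q}).$$
Choose the smallest $j_0$ for which the error bound is at most $\delta$, and clip the output to $[-K,K]$. □

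### B.2 Proof of Lemma 2

Put $c_{t,i}=\mu_i=0$ for $i>T$. For a set $I$, write $c_t(I)=\sum_{i\in I}c_{t,i}$ and $\mu(I)=\sum_{i\in I}\mu_i$. For an integer interval $I=(a,b]$, let $I^j=I+j|I|$. Let $\mathcal A_i$ be the $\sigma$-field generated by $w_1,\dots,w_{\min\{i,T\}}$.

**Step 1: the information in an interval.** Fix $v$ with $\pi_v=\mathbb P(\widehat v=v)>0$, and put
$$D_i=\mathbb P(\widehat v=v\mid\mathcal A_i)/\pi_v,\qquad A_t(i)=\mathbb E[D_iv_t^2].$$
Write $\overline{\mathbb E}$ for the average over $v$ with weights $\pi_v$. Then $\overline{\mathbb E}D_i=1$, and
$$\mathbb ES(\widehat v)-\mathbb E\bar S(\widehat v)=\overline{\mathbb E}\sum_t\{A_t(T)-A_t(0)\},\qquad\overline{\mathbb E}\sum_tA_t(0)=\mathbb E\bar S(\widehat v).\tag{B.1}$$

For $I=(a,b]$, put $\kappa(I)^2=\mathbb E(\sqrt{D_b}-\sqrt{D_a})^2$. Squared Hellinger distance is at most relative entropy, and $(D_i)$ is a martingale. Hence
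$$\kappa(I)^2\le\mathbb E[D_b\log D_b]-\mathbb E[D_a\log D_a].$$
Since $D_0=1$ and $D_T\le1/\pi_v$, every family of disjoint intervals satisfies
$$\overline{\mathbb E}\sum_I\kappa(I)^2\le\sum_v\pi_v\log(1/\pi_v)\le H.\tag{B.2}$$
By the Cauchy–Schwarz inequality, every bounded $Y$ satisfies
$$|\mathbb E[(D_b-D_a)Y]|\le\kappa(I)\,\big\{2\,\mathbb E[(D_a+D_b)Y^2]\big\}^{1/2}.\tag{B.3}$$
The left side is zero if $Y$ is $\mathcal A_a$-measurable.

Let $B(I,j)$ be the total variation distance between the law of $(w_i)_{b+j|I|<i\le T}$ given $\mathcal A_b$ and its unconditional law. It is zero if this index set is empty. Put $\zeta(I,j)^2=2\,\mathbb E[(D_a+D_b)B(I,j)^2]$. This quantity is nonincreasing in $j$. Since $B(I,j)\le1$ does not depend on $v$, for each fixed $I$ we have
$$\overline{\mathbb E}\,\zeta(I,j)^2\le4\boldsymbol\beta(j|I|).\tag{B.4}$$

**Step 2: revealing one interval.** Fix $t$ and $I=(a,b]$, and let $c=c_t(I^0\cup I^1)$. For $j\ge1$, define $v^{[j]}$ as follows: in $v_t$, set the coordinates in $I^0\cup\dots\cup I^j$ to a fixed value, subtract $c$, and take the positive part. Then
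$$v_t^2=Y_0+\sum_{j\ge1}Y_j+Y_\infty,\qquad Y_0=v_t^2-(v^{[1]})^2,\qquad Y_j=(v^{[j]})^2-(v^{[j+1]})^2.$$
The sum is finite, and the remainder $Y_\infty$ is $\mathcal A_a$-measurable.

Since $0\le v_t-v^{[1]}\le2c$, we have $0\le Y_0\le4cv_t$.

For $j\ge1$ we have $|Y_j|\le2c_t(I^{j+1})$. Also, $Y_j$ depends only on the coordinates $i\le a$ and $i>b+j|I|$. Integrating the latter against their unconditional law gives an $\mathcal A_a$-measurable variable $\bar Y_j$ with
$$|\mathbb E[Y_j\mid\mathcal A_b]-\bar Y_j|\le4c_t(I^{j+1})B(I,j).$$

Apply (B.3) to $Y_0$ and to each $\mathbb E[Y_j\mid\mathcal A_b]-\bar Y_j$. This yields
$$|A_t(b)-A_t(a)|\le8\kappa(I)\,c_t(I^0\cup I^1)\max\{A_t(a),A_t(b)\}^{1/2}+4\kappa(I)\sum_{j\ge1}c_t(I^{j+1})\zeta(I,j).\tag{B.5}$$

**Step 3: summing over a partition.** Let $\mathcal I_t$ partition $(0,T']$ into intervals, for some $T'\ge T$. It may depend on $t$ and $v$. Put
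$$U_t=\sum_{I\in\mathcal I_t}\kappa(I)c_t(I^0\cup I^1),\qquad V_t=\sum_{I\in\mathcal I_t}\kappa(I)\sum_{j\ge1}c_t(I^{j+1})\zeta(I,j).$$
Let $\Delta_t$ be the maximum of $|A_t(i)-A_t(0)|$ over the endpoints $i$ of the partition. Summing (B.5) gives
$$\Delta_t\le8U_t\sqrt{A_t(0)+\Delta_t}+4V_t.$$
We have $8U_t\sqrt{\Delta_t}\le\Delta_t/2+32U_t^2$ and $16U_t\sqrt{A_t(0)}\le\eta A_t(0)+64U_t^2/\eta$. Therefore
$$|A_t(T)-A_t(0)|\le\Delta_t\le\eta A_t(0)+128\,U_t^2/\eta+8V_t.\tag{B.6}$$

**Step 4: general coefficients.** Use the grid of intervals of length $\ell$. Then $\sum_Ic_t(I^0\cup I^1)\le2M$ and $\sum_tc_t(I^0\cup I^1)\le2M\ell$. By the Cauchy–Schwarz inequality and (B.2),
$$\overline{\mathbb E}\sum_tU_t^2\le2M\,\overline{\mathbb E}\sum_I\kappa(I)^2\sum_tc_t(I^0\cup I^1)\le4M^2\ell H.\tag{B.7}$$
Moreover $\sum_I\mu(I^{j+1})^2\le\ell n$. So (B.2) and (B.4) give
$$\overline{\mathbb E}\sum_tV_t\le M\sum_{j\ge1}\overline{\mathbb E}\sum_I\kappa(I)\,\mu(I^{j+1})\,\zeta(I,j)\le2M\sqrt{n\ell H}\;\Gamma_1(\ell).$$
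The right side is at most $M^2\ell H/\eta+\eta n\Gamma_1(\ell)^2$. With (B.1), (B.6) and (B.7), this proves the first assertion.

**Step 5: coefficients in $\{0,1\}$.** Fix $j_*\ge1$ with $2^{j_*}\ell\ge T$, and start from the root interval $(0,2^{j_*}\ell]$. Repeatedly bisect every interval $I$ with $|I|>\ell$ and $c_t(I^0\cup I^1)>0$. Let $\mathcal I_t$ be the resulting partition. Only grid intervals of length $\ell$ contribute to $U_t$, so (B.7) still holds.

Since $\zeta(I,j)$ is nonincreasing in $j$,
$$V_t\le M\sum_{I\in\mathcal I_t}\kappa(I)\zeta(I,1).$$
The root interval has $\zeta=0$. For any other dyadic interval $I$, let $I^*$ be the union of its parent and the next interval of the parent's length. If $I\in\mathcal I_t$, its parent was bisected, so $c_t(I^*)\ge1$. This happens for at most $M\mu(I^*)$ values of $t$.

Among the intervals $I$ of length $2^j\ell$, each index belongs to at most four of the sets $I^*$, and $|I^*|=4\cdot2^j\ell$. Hence $\sum_{|I|=2^j\ell}\mu(I^*)^2\le16\cdot2^j\ell n$. Applying (B.2) and (B.4) at each length gives
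$$\overline{\mathbb E}\sum_tV_t\le M^2\sum_{j\ge0}\overline{\mathbb E}\sum_{|I|=2^j\ell}\kappa(I)\,\mu(I^*)\,\zeta(I,1)\le8M^2\sqrt{n\ell H}\;\Gamma_0(\ell).$$
The second assertion now follows as in Step 4. □
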